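\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\Pois}{\operatorname{Poisson}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\man}{\operatorname{man}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Ordinary One-Liners for Gamma, Poisson, Binomial,\\ and Every Effective Family of Distributions}
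\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We show that the gamma, Poisson, and binomial families have one-liners in Devroye's ordinary,
  non-extended sense: fixed formulas with rational constants in which each uniform occurs once.
  Two uniforms suffice for gamma, and one for Poisson and binomial. The same holds for every family
  whose densities or mass functions can be approximated from below in time bounded by a tower of
  exponentials. When real constants are allowed, an absolutely continuous law has a one-liner,
  ordinary or extended, if and only if it has a lower semicontinuous density.
\end{abstract}

\section{Introduction}

Some families of distributions $\{P_\theta\}_{\theta\in\Theta}$, $\Theta\subseteq\R^d$, can be sampled
by a single assignment statement. If $U_1,U_2$ are independent $\Unif(0,1)$ variates, then
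\[
  \sqrt{-2\log U_1}\,\cos(2\pi U_2)
  \qquad\text{and}\qquad
  \sqrt{a\bigl(U_1^{-2/a}-1\bigr)}\,\cos(2\pi U_2)
\]
have the normal and Student $t_a$ laws. Neither formula needs a loop, and neither needs to remember
a random number after using it.

Devroye~\cite{Devroye1996} made this into a model of computation. A \emph{one-liner} is a finite
expression tree, the same for all $\theta$, whose value has law $P_\theta$ and whose operations come
from
\[
  \mathcal F=\{+,-,\times,/,\bmod,\round,|\cdot|,\operatorname{sign},
  \lfloor\cdot\rfloor,\lceil\cdot\rceil,\sin,\cos,\exp,\log,\tan,\arctan\}.
\]
Its leaves are constants, coordinates of $\theta$, and uniforms, and every node must be defined almost
surely. Parameters may be repeated, but in the \emph{ordinary} model each uniform leaf is a fresh
independent variate. In an \emph{extended} one-liner, uniforms and values computed from them may be
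reused. Below, ``one-liner'' means ordinary one-liner, and constants are rational unless we say
otherwise.

For thirty years neither kind was known for the gamma or Poisson family. Greaves found an extended
one-liner for gamma with shape below one~\cite{GreavesBelowOne}, and then extended one-liners with
three uniforms for the full gamma, Poisson, and binomial families~\cite{Greaves}.
Devroye~\cite{Devroye2026} simplified the gamma construction and gave a loopless method for
log-concave densities, assuming a known mode and black-box access to the density. All of these depend
on reuse. The acceptance-complement method, for example, first tests a proposal and then returns it.
As far as we know, the question in the ordinary model has remained open for all three families.

We settle it by showing that one-liners exist in great generality. Call a family \emph{effective} if
its densities or mass functions can be approximated from below in time bounded by a fixed tower of
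exponentials (Definition~\ref{def:effective}). Every effective family on $\Z$ has a one-liner with
one uniform, and every effective family of densities has a one-liner with two
(Theorem~\ref{thm:universal}). Neither count can be lowered in general. No shape condition, integral
identity, or closed form for a normalizing constant is needed. Gamma, Poisson, and binomial are
special cases (Theorem~\ref{thm:classical}). With real constants we can drop computability, and we
determine exactly which absolutely continuous laws have one-liners
(Theorem~\ref{thm:characterization}). These are existence results: the formulas pass through
enormous numbers and are not meant for use in floating point.

The main step is deterministic. We prove that every Kalm\'ar elementary function can be computed by
pressing a fixed sequence of keys on a calculator with no memory (Theorem~\ref{thm:chain}). Such
functions are known to have closed forms in which the variable is
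repeated~\cite{Mazzanti,Marchenkov,PSS,Cappallo}; we need it to occur once. We then pack a random
index and finitely many bits of $\theta$ into one integer, and let the calculator choose a component
of an exact mixture representation of $P_\theta$.

Here $\Gam(a)$, $a>0$, has density $x^{a-1}e^{-x}/\Gamma(a)$ on $(0,\infty)$, and a scale parameter
costs one more multiplication. The families $\Pois(\lambda)$, $\lambda>0$, and $\Bin(N,p)$, $N\geq1$,
$0\leq p\leq1$, have their usual meanings, and $\N=\{0,1,\ldots\}$.

\section{Preliminaries}

\subsection{Chains}

Write $\lg=\log_2$ and $\{x\}=x\bmod1$. Put $T_0(x)=x$ and $T_{j+1}(x)=2^{T_j(x)}$, and let $L_j$ be
the inverse of $T_j$. A \emph{chain} is a finite composition of the maps
\[
  x\mapsto\alpha x+\beta\quad(\alpha,\beta\in\mathbb Q),\qquad
  2^x,\qquad \lg x,\qquad |x|,\qquad \{x\},\qquad \floor x .
\]
Each can be written over $\mathcal F$ with one occurrence of $x$, so a chain applied to a one-liner
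is again a one-liner. Rational powers of a positive number are chains, and so are
\[
  \round(x)=\floor{x+\tfrac12},\qquad
  \|x\|=\bigl|\{x+\tfrac12\}-\tfrac12\bigr|,\qquad
  \man(x)=2^{\{\lg x\}}=\frac{x}{2^{\floor{\lg x}}}.
\]
The last two are the distance to the nearest integer and the binary mantissa.

A quantity is \emph{tower-bounded} in $x$ if it is at most $T_k(x)$ for some fixed $k$. An algorithm
runs in \emph{tower time} if its running time is tower-bounded in the length of its input. The
functions on $\N$ computable in tower time are the Kalm\'ar elementary functions~\cite{Ritchie}.

\begin{theorem}[Chains]\label{thm:chain}
  If $f:\N\to\N$ is computable in tower time, then there is a chain $\varphi$ with
  $\varphi(n)=f(n)$ for every $n\in\N$.
\end{theorem}

\begin{proof}
  See Appendix~\ref{app:chain}.
\end{proof}

A chain holds one number at a time, so even adding two chains is a problem. To get around this, we
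perturb the input by a tiny amount whose order of magnitude records the input. The perturbation
passes through a second computation, as in forward-mode automatic differentiation, and its final
size reveals both the input and the result.

With real constants, a much simpler argument gives more. Storing a sequence in the digits of a
constant is a known device; see Boshernitzan~\cite{Boshernitzan} and Laczkovich and
Ruzsa~\cite{LaczkovichRuzsa}, who represent every integer sequence by an elementary formula. We need
a version that reads its argument once.

\begin{lemma}[Tables]\label{lem:table}
  If $1\leq D(w)\leq w$ are integers and $C=\sum_{w\geq1}2^{-w^2-D(w)}$, then
  \begin{equation}\label{eq:table}
    D(w)=-\bigl\lfloor\lg\{2^{w^2}C\}\bigr\rfloor,\qquad w\geq1.
  \end{equation}
  If real coefficients $\alpha,\beta$ are allowed, then every $f:\N\to\N$ is the restriction of a
  chain.
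\end{lemma}

\begin{proof}
  See Appendix~\ref{app:table}.
\end{proof}

\subsection{Effective Families}

We consider \emph{discrete} families, whose laws live on $\Z$, and \emph{continuous} families, whose
laws have densities on $\R$. A \emph{step measure} is a finite nonnegative rational combination of
point masses at integers in the first case, and of uniform laws on intervals with rational endpoints
in the second. A \emph{size function} is an expression $B=B(\theta)$ over $\mathcal F$, containing no
uniforms, whose values on $\Theta$ are integers with $B\geq2$ and $B>\max_i|\theta_i|$. Distances
between vectors are in the maximum norm.

\begin{definition}\label{def:effective}
  A family is \emph{effective} if there are a size function $B$, an integer $k$, and a tower-time
  algorithm with the following property. Given an integer $r$ and a rational vector $\theta'$, it
  returns a step measure $\nu$ such that
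  \[
    \nu\leq P_\theta,\qquad \nu(\R)\geq1-\frac1r
  \]
  for every $\theta\in\Theta$ with $B(\theta)\leq r$ and $|\theta-\theta'|\leq1/T_k(r)$.
\end{definition}

The definition allows unbounded densities, jumps, and supports that move with $\theta$. The following
test is often enough.

\begin{lemma}[Effectiveness test]\label{lem:test}
  Let $f_\theta$ be the density or mass function of $P_\theta$, let $B$ be a size function, and fix
  $k$. Suppose that whenever $B(\theta)\leq r$:
  \begin{enumerate}
    \item[(a)] $P_\theta(K_r)\geq1-1/(2r)$, where $K_r$ is a compact interval whose rational
      endpoints are computed from $r$ in tower time;
    \item[(b)] for $x\in K_r$ and integers $s\geq1$, a tower-time algorithm computes $f_\theta(x)$ to
      within $1/s$ from $r$, $s$, and any rational point within $1/T_k(r+s)$ of $(\theta,x)$.
  \end{enumerate}
  Then the family is effective.
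\end{lemma}

\begin{proof}
  Take $s=\lceil4r(|K_r|+1)\rceil$, and note that $T_k(r+s)$ is tower-bounded in $r$. In the
  continuous case, cut $K_r$ into intervals of length at most $1/T_k(r+s)$. On each, compute the
  estimate in (b) from $\theta'$ and the left endpoint, subtract $1/s$, and take the positive part.
  In the discrete case, do this at each integer of $K_r$. The result lies between $f_\theta-2/s$ and
  $f_\theta$ on $K_r$, so it loses mass at most $1/(2r)$ there.
\end{proof}

Our mixture components are indexed by positive integers. Let $\psi(y)=-\log(1/y-1)$ for $0<y<1$. For
$n=2^m+i$ with $0\leq i<2^m$, define the \emph{cell} of \emph{depth} $m$
\[
  I_n=\psi\bigl((i2^{-m},(i+1)2^{-m})\bigr).
\]
If $U\sim\Unif(0,1)$, then $\man(n+U)-1=(i+U)2^{-m}$. Hence the law $Q_n$ of
\begin{equation}\label{eq:cell}
  \psi\bigl(\man(n+U)-1\bigr)
\end{equation}
is carried by $I_n$, and $Q_n=(Q_{2n}+Q_{2n+1})/2$. The $2^m$ cells of depth $m$ partition $\R$ up to
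finitely many points. Note that $n$ and $U$ each occur once in \eqref{eq:cell}.

Given a size function, put $s_i=(\theta_i+B)/(2B)\in(0,1)$, and define the \emph{$j$-bit record}
\[
  \theta|_j=\bigl(B,\floor{2^js_1},\ldots,\floor{2^js_d}\bigr).
\]
It determines all shorter records, and it determines $\theta$ to within $2B\,2^{-j}$.

\begin{lemma}[Cell minorants]\label{lem:minorant}
  For an effective continuous family, there are an increasing function $m:\N\to\N$ and, for each
  $\theta$ and $r\geq B(\theta)$, a measure
  \begin{equation}\label{eq:minorant}
    \nu_r=\sum_{2^{m(r)}\leq n<2^{m(r)+1}}c_nQ_n,
    \qquad \nu_r\leq P_\theta,\qquad \nu_r(\R)\geq1-\frac1r,
  \end{equation}
  such that $c_n=0$ whenever $I_n$ contains an integer. The coefficients $c_n$ are nonnegative
  rationals determined by $r$ and $\theta|_{m(r)}$. Both $m$ and the coefficients are computable in
  tower time.
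\end{lemma}

\begin{proof}
  See Appendix~\ref{app:minorant}.
\end{proof}

\subsection{Greedy Allocation}

Knuth and Yao~\cite{KnuthYao} sample a discrete law by sharing out small atoms of probability among
its values. We share out the atoms of a random index $J$ among cells. Each atom is placed using only
an approximation to $P_\theta$, but the final mixture is exact.

\begin{lemma}[Greedy allocation]\label{lem:greedy}
  Fix $\theta$, and let $m$ be increasing and $\nu_r$ satisfy \eqref{eq:minorant}. Let $J$ be a random
  positive integer with $p_j=\Pp(J=j)$. Suppose that on the support of $J$ there is a nondecreasing
  integer function $r(j)\geq B(\theta)$ with
  \begin{equation}\label{eq:index}
    p_j\leq\frac2j,\qquad \Pp(J\geq j)\geq\frac4{r(j)},\qquad j\geq r(j)\,2^{m(r(j))}.
  \end{equation}
  Going through the support in increasing order, set $\rho_j=\sum_{i<j}p_iQ_{n_i}$, and choose a cell
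  $I_{n_j}$ of depth $m(r(j))$ whose deficit $\nu_{r(j)}(I_n)-\rho_j(I_n)$ is within $1/j$ of the
  largest deficit at that depth. Then $\nu_{r(j)}(I_{n_j})>0$ for each $j$, and
  \[
    \sum_jp_jQ_{n_j}=P_\theta .
  \]
\end{lemma}

\begin{proof}
  We show by induction that $\rho_j\leq P_\theta$. Write $r=r(j)$ and $m=m(r)$. The $2^m$ deficits sum
  to at least
  \[
    \Bigl(1-\frac1r\Bigr)-\Pp(J<j)\geq\frac3r .
  \]
  The largest is therefore at least $3/(r2^m)\geq3/j$, and the chosen one is at least $2/j\geq p_j$.
  Earlier cells have depth at most $m$, so on $I_{n_j}$ both $\rho_j$ and $\nu_r$ are multiples of
  $Q_{n_j}$. Thus $\rho_j+p_jQ_{n_j}\leq\nu_r\leq P_\theta$ on this cell, and nothing changes outside
  it. In the limit, $\sum_jp_jQ_{n_j}$ is a probability measure dominated by $P_\theta$, so the two are
  equal.
\end{proof}

\section{Universal One-Liner}
\label{sec:universal}

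Fix an effective continuous family, with $m$ and $\nu_r$ as in Lemma~\ref{lem:minorant}. Choose
$\kappa\geq1$ so that
\[
  T_\kappa(q)\geq4q\,2^{m(4q)},\qquad q\in\N,
\]
and let
\[
  J=\floor{T_\kappa(B/U_1)},\qquad r(j)=4\floor{L_\kappa(j)}.
\]
The support of $J$ consists of the integers $j\geq T_\kappa(B)$, and there
$\Pp(J\geq j)=B/L_\kappa(j)$. Writing $q=\floor{L_\kappa(j)}\geq B\geq2$, we have
\[
  p_j\leq\frac{BL_\kappa'(j)}{L_\kappa(j)^2}\leq\frac1{j\log2}\leq\frac2j,\qquad
  \Pp(J\geq j)\geq\frac2{q+1}\geq\frac4{r(j)},\qquad
  j\geq T_\kappa(q).
\]
So \eqref{eq:index} holds.

We make the choice in Lemma~\ref{lem:greedy} as follows. At step $j$, approximate each earlier $p_i$
to within $1/(2j^2)$. Each $Q_{n_i}(I_n)$ is zero or a known power of $2$, so this gives every deficit
to within $1/(2j)$. Take the first cell with the largest estimate. Since $m(r(j))\leq j$, the index
$n_j$ depends only on $j$ and $\theta|_j$, and it is computed from them in tower time.

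Next we pack $J$ and $\theta|_J$ into one integer, reading $J$ only once. Define
\begin{equation}\label{eq:pack}
  W_0=(1+2^{-B})2^J,\qquad
  W_i=\bigl\lfloor(1+s_i)2^{W_{i-1}}\bigr\rfloor\quad(1\leq i\leq d),\qquad W=W_d.
\end{equation}
These are integers because $J\geq B$. They can be unpacked by
\[
  W_{i-1}=\floor{\lg W_i},\quad
  \floor{2^{W_{i-1}}s_i}=W_i-2^{W_{i-1}},\quad
  J=\floor{\lg W_0},\quad
  B=J-\lg(W_0-2^J).
\]
As every $W_{i-1}\geq J$, this recovers $\theta|_J$. There is thus a function $D:\N\to\N$, computable
in tower time and independent of $\theta$, with
\begin{equation}\label{eq:decoder}
  D(W)=n_J.
\end{equation}
To define $D$ on all of $\N$, run the computation with a tower time limit, and return $1$ if it fails
or gives a value outside $[1,w]$ on input $w$. This does not affect \eqref{eq:decoder}, since
$n_J<2^{m(r(J))+1}\leq J\leq W$. Let $\varphi$ be a chain for $D$, given by Theorem~\ref{thm:chain}.

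For an effective discrete family, we apply the construction to the laws of $X+V$, where
$X\sim P_\theta$ and $V\sim\Unif(0,1)$ are independent. These form an effective continuous family:
replace each point mass at $i$ in a step measure by $\Unif(i,i+1)$.

\begin{algorithm}[H]
  \caption{One-liner for an effective family}
  \label{alg:universal}
  \begin{algorithmic}[1]
    \Require $\theta\in\Theta$; $B$ stands for the expression $B(\theta)$
    \State $x\gets\floor{T_\kappa(B/U_1)}$
    \State $x\gets(1+2^{-B})\,2^x$
    \State $x\gets\lfloor(3/2+\theta_i/(2B))\,2^x\rfloor$, written out for $i=1,\ldots,d$
    \State $x\gets\varphi(x)$
    \State \textbf{return} $\psi(\man(x+U_2)-1)$ \Comment{Discrete family: $\floor{\psi(\man(x+1/2)-1)}$}
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[Effective families]\label{thm:universal}
  For every effective family and every $\theta\in\Theta$, Algorithm~\ref{alg:universal} returns a
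  variate with law $P_\theta$. Thus every effective continuous family has an ordinary one-liner with
  two uniforms, and every effective discrete family has one with a single uniform. All constants are
  rational.
\end{theorem}

\begin{proof}
  After line 4, $x=n_J$ by \eqref{eq:pack} and \eqref{eq:decoder}. Since $U_2$ is independent of $J$,
  the continuous output has law $\sum_jp_jQ_{n_j}$, which is $P_\theta$ by Lemma~\ref{lem:greedy}.

  For a discrete family, that output has the law of $X+V$, so its floor has law $P_\theta$. The chosen
  cell has positive $\nu_{r(J)}$-measure and hence contains no integer. The floor therefore does not
  depend on $U_2$, and we may replace $U_2$ by $1/2$.

  Each assignment reads $x$ once. Substituting each into the next gives a tree in which each uniform
  labels one leaf.
\end{proof}

\begin{remark}\label{rem:two}
  Two uniforms cannot be reduced to one for continuous families in general. Suppose a one-liner with
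  one uniform has an atomless law. Then no node on the path from that uniform to the root has an atom.
  Each of these nodes applies a unary operation, or a binary operation with one argument fixed, and so
  acts on its input as a diffeomorphism on each of countably many intervals. Each such map sends a
  finite union of intervals to another, up to a countable set. (For $c\bmod x$, the pieces accumulating
  at $0$ have nested images on each side.) By induction, the law is equivalent to Lebesgue measure on
  a finite union of intervals. The law of $2\floor{1/U_1}+U_2$ is effective and is not of this form.
\end{remark}

\section{Gamma, Poisson, and Binomial One-Liners}

\begin{theorem}[Gamma, Poisson, and binomial]\label{thm:classical}
  The family $\Gam(a)$, $a>0$, has an ordinary one-liner with two uniforms. The families
  $\Pois(\lambda)$, $\lambda>0$, and $\Bin(N,p)$, $N\geq1$, $0\leq p\leq1$, have ordinary one-liners with
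  one uniform. All constants are rational.
\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:universal}, it is enough to check Lemma~\ref{lem:test}.

  For gamma, take $B=\lceil a+1/a\rceil$, so that $B\leq r$ gives $1/r<a<r$. Let $K_r=[x_-,x_+]$ with
  $x_-=2^{-r(r+3)}$ and $x_+=4r^2$. Since $\Gamma\geq1/2$ on $(0,\infty)$,
  \[
    \Pp(X<x_-)\leq\frac{x_-^a}{\Gamma(a+1)}\leq2^{-r-2}\leq\frac1{4r},
    \qquad
    \Pp(X>x_+)\leq\frac a{x_+}\leq\frac1{4r}.
  \]
  For $(a,x)\in[1/(2r),2r]\times[x_-/2,2x_+]$, the first partial derivatives of
  $x^{a-1}e^{-x}/\Gamma(a)$ are bounded by $2^{O(r^2)}$. At rational points of this box, the density can
  be evaluated to within $1/s$ in tower time, using Taylor series for $\exp$ and $\log$ and Riemann sums
  for $\Gamma$. This gives (b).

  For Poisson, take $B=\lceil\lambda\rceil+1$ and $K_r=[0,2r^2]$. Markov's inequality gives (a), and (b)
  holds because $e^{-\lambda}\lambda^i/i!$ is $1$-Lipschitz in $\lambda\geq0$.

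  For binomial, take $B=N+1$ and $K_r=[0,r]$. We recover $N$ from its approximation by rounding, and each
  probability is an explicit polynomial in $p$ that is $N$-Lipschitz on $[0,1]$.
\end{proof}

\begin{remark}
  Almost all of the length of these formulas is in $\varphi$. If one computable real constant $C$ is
  permitted, $\varphi$ can be replaced by \eqref{eq:table}. A $\Gam(a)$ variate is then given, for every
  $a>0$, by
  \[
    -\log\left(\frac1{\man\bigl(U_2-\lfloor\lg\{2^{W^2}C\}\rfloor\bigr)-1}-1\right),
    \qquad
    W=\left\lfloor\Bigl(\frac32+\frac a{2B}\Bigr)
    2^{(1+2^{-B})2^{\floor{T_\kappa(B/U_1)}}}\right\rfloor,
  \]
  where $B=\lceil a+1/a\rceil$, and neither $C$ nor $\kappa$ depends on $a$.
\end{remark}

\section{One-Liners with Real Constants}

In this section constants may be arbitrary real numbers. Call $\Theta$ \emph{proper} if it has a size
function for which each set $\{\theta\in\Theta:B(\theta)\leq r\}$ lies in a compact subset of $\Theta$.
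Closed sets are proper, with $B=2+\lceil\sum_i|\theta_i|\rceil$. So are products of intervals: inside
the ceiling, add $1/|\theta_i-e|$ for each excluded finite endpoint $e$.

\begin{theorem}[Semicontinuous families]\label{thm:real}
  Let $\Theta$ be proper. A continuous family with densities $f_\theta(x)$ that are lower
  semicontinuous on $\R\times\Theta$ has an ordinary one-liner with three uniforms. A discrete family
  whose probabilities are continuous in $\theta$ has one with two uniforms.
\end{theorem}

\begin{proof}
  In the discrete case we again pass to $X+V$. Its density, taken to be $0$ at the integers, is lower
  semicontinuous on $\R\times\Theta$.

  We first obtain Lemma~\ref{lem:minorant} without the computability claims. The function
  $G(y,\theta)=f_\theta(\psi(y))\psi'(y)$ is lower semicontinuous on $(0,1)\times\Theta$. Fix $r$ and
  $\theta_0$. By monotone convergence, the lower sums of $G(\cdot,\theta_0)$ over dyadic intervals tend
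  to $1$. We can therefore find finitely many nonoverlapping closed dyadic intervals in
  $(0,1)\setminus\psi^{-1}(\Z)$, with rational heights strictly below $G(\cdot,\theta_0)$ and total area
  at least $1-1/r$. By semicontinuity and compactness of the intervals, these heights remain below
  $G(\cdot,\theta)$ for $\theta$ in a neighborhood of $\theta_0$.

  Finitely many such neighborhoods cover a compact set containing $\{B\leq r\}$. By the Lebesgue number
  lemma, if $m(r)$ is large enough, all $\theta$ with $B(\theta)\leq r$ that share a record
  $\theta|_{m(r)}$ lie in one of them. Increase $m(r)$ so that $m$ is increasing and all the intervals
  can be subdivided to depth $m(r)$. This gives $\nu_r$.

  Now choose a strictly increasing $H:\N\to\N$ with $2^{H(q)}\geq4q\,2^{m(4q)}$, and let
  \[
    J=\bigl\lfloor(1+U_1)\,2^{H(\floor{B/U_0})}\bigr\rfloor .
  \]
  Its support is the union of the blocks $2^{H(q)}\leq j<2^{H(q)+1}$ with $q\geq B$. On such a block put
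  $r(j)=4q$. Then $p_j\leq2^{-H(q)}\leq2/j$ and $\Pp(J\geq j)\geq B/(q+1)\geq1/q$, so \eqref{eq:index}
  holds. In Lemma~\ref{lem:greedy}, always take the first cell of largest deficit. As before, $n_J$ is a
  function $D$ of the integer $W$ in \eqref{eq:pack}. Both $H$ and $D$ are chains with real constants by
  Lemma~\ref{lem:table}, and the proof of Theorem~\ref{thm:universal} applies.
\end{proof}

In particular, every law on $\Z$ has a one-liner. For densities, semicontinuity is also necessary,
even when reuse is allowed.

\begin{theorem}[Characterization]\label{thm:characterization}
  For an absolutely continuous law $P$ on $\R$, with real constants allowed, the following are
  equivalent:
  \begin{enumerate}
    \item[(i)] $P$ has an ordinary one-liner with three uniforms;
    \item[(ii)] $P$ has an extended one-liner with some number of uniforms;
    \item[(iii)] $P$ has a lower semicontinuous density.
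  \end{enumerate}
\end{theorem}

\begin{proof}
  Clearly (i) implies (ii), and (iii) implies (i) by Theorem~\ref{thm:real}. Assume (ii), and regard the
  nodes as functions on $(0,1)^k$.

  We claim that each node is real-analytic on an open set of full measure. Write
  $x\bmod y=x-y\floor{x/y}$. Every remaining operation is analytic on its domain, except when one
  argument lies in a certain closed countable set. Consider a connected open set on which the arguments
  of a node are analytic. If the relevant argument is constant there, the node is analytic there.
  Otherwise that argument takes exceptional values only on a relatively closed null set, which we
  remove. The claim follows by induction.

  Let $T$ be the output. Since $P$ has no atoms, $T$ is nonconstant on each component of its open set,
  so $\nabla T\neq0$ on an open set $\Omega$ of full measure. Near each point of $\Omega$, $T$ is one
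  coordinate of a diffeomorphism. Take a countable partition of unity $(\chi_i)$ on $\Omega$, with each
  $\chi_i$ continuous and compactly supported in one such chart. By change of variables, the image of
  $\chi_i(u)\,du$ under $T$ has a continuous nonnegative density. The sum of these densities is a lower
  semicontinuous density of $P$.
\end{proof}

For example, the uniform law on a Cantor set of positive measure has no one-liner of either kind,
since a lower semicontinuous density is positive on some interval.

\section{Conclusion}

Reuse of uniforms is not needed for gamma, Poisson, binomial, or any other effective family, and with
real constants it gives no new absolutely continuous law. An impossibility result for a classical
family must therefore restrict the operations, the length of the formula, or the number of uniforms.

We do not know whether gamma has an ordinary one-liner with a single uniform, or one of practical size.
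Our formulas contain no explicit comparisons, but they rely on floors and fractional parts, which can
simulate them. They should thus not be read as answering Devroye's question about gamma generation
without branching~\cite[Open Problem~1]{Devroye2026}.

\appendix

\section{Chain Proofs}

\subsection{Kalm\'ar Elementary Functions}\label{app:chain}

We use the following basis theorem of Prunescu, Sauras-Altuzarra, and Shunia~\cite[Theorem~1]{PSS},
which sharpens results of Mazzanti~\cite{Mazzanti} and Marchenkov~\cite{Marchenkov}. \emph{Every
Kalm\'ar elementary function is given by a term built from its variables and constants in $\N$ by
$x+y$, $x\bmod y$, and $2^x$, where $x\bmod0=x$.} Our task is to evaluate such a term while holding only
one number.

We work with integer sequences $u=(u_n)$ and suppress the index. The letter $n$ also denotes the identity
sequence. Statements about sequences are required only for large $n$. Call $u$ \emph{admissible} if
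$n\leq u\leq T_k(n)$ for some $k$. Write $u\to v$ if $\varphi(u)=v$ for some chain $\varphi$. Say that $u$
\emph{stores} $v$ if, in addition, $\varphi$ and $k\geq1$ can be chosen so that
\begin{equation}\label{eq:store}
  \frac{|\varepsilon|}{T_k(n)}\leq|\varphi(u+\varepsilon)-v|\leq T_k(n)|\varepsilon|
  \qquad\text{for all real }|\varepsilon|\leq\frac1{T_k(n)}.
\end{equation}
Both relations are transitive, since $T_k(n)^2\leq T_{k+1}(n)$ for large $n$. Put
\[
  \langle a,b\rangle=2^b(2^a+1).
\]

\begin{lemma}[Decoding]\label{lem:decode}
  Let $a,b,c$ be admissible.
  \begin{enumerate}
    \item[(i)] The sequence $a$ stores, and is stored by, each of $a^2$, $2^a$, and any integer sequence
      $\alpha a+\beta$ with rational constants $\alpha\neq0$ and $\beta$.
    \item[(ii)] The sequence $\langle a,b\rangle$ stores $a$ and $b$.
    \item[(iii)] If $a-2\geq b>c$, then $2^a-2^b-2^c$ stores $b-c$.
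  \end{enumerate}
\end{lemma}

\begin{proof}
  Part (i) follows from the mean value theorem. Let $\sigma(x)=\man(x)-1$ and $|\varepsilon|\leq1/2$. For
  $x=\langle a,b\rangle+\varepsilon$,
  \[
    \sigma(x)=2^{-a}(1+2^{-b}\varepsilon),\qquad
    \sigma(\sigma(x+1))=2^{-b}(1+\varepsilon).
  \]
  For $x=2^a-2^b-2^c+\varepsilon$, we have $2-\man(x)=2^{1-a}(2^b+2^c-\varepsilon)$, so
  \[
    \sigma(2-\man(x))=2^{c-b}(1-2^{-c}\varepsilon).
  \]
  Applying $-\lg$ gives $a$, $b$, and $b-c$, with errors of exact order $2^{-b}|\varepsilon|$,
  $|\varepsilon|$, and $2^{-c}|\varepsilon|$. This is \eqref{eq:store}.
\end{proof}

We need three more chains. First, $\Lambda(x)=1-\lg(2-\man(x))$ satisfies $\Lambda(2^A-y)=A-\lg y$ for
integer $A$ and real $0<y\leq2^{A-1}$. Iterating, for an integer $z\geq0$,
\begin{equation}\label{eq:Lambda}
  \Lambda^j\bigl(T_j(z)-y\bigr)=z-L_j(y),
  \qquad\text{provided }0<L_i(y)\leq T_{j-i}(z)/2\text{ for }0\leq i<j.
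\end{equation}

Second, let $S_j(z)=T_0(z)+\cdots+T_j(z)$. Then $T_{j+1}'(z)=(\log2)^{j+1}2^{S_j(z)}$, and $L_{j+1}'$ varies
by a factor $1+o(1)$ on $[t-1,t+1]$ as $t\to\infty$. Hence, as $z\to\infty$ and uniformly in $|\eta|\leq1$,
\begin{equation}\label{eq:perturb}
  L_{j+1}\bigl(T_{j+1}(z)+\eta\bigr)=z+\eta\,2^{-S_j(z)+O(1)}.
\end{equation}
In particular, the chain $E_j(z)=L_{j+1}(T_{j+1}(z)+1)$ adds to $z$ a perturbation of size
$2^{-S_j(z)+O(1)}$.

Third, let $\Delta(t)=1/\{-\sqrt t\}$. If $\alpha,\beta$ are positive integers with $\beta=o(\alpha)$ and
$t=\alpha^2-2\beta$, then $\{-\sqrt t\}=\alpha-\sqrt t=2\beta/(\alpha+\sqrt t)$. Therefore
\begin{equation}\label{eq:ratio}
  \Delta(\alpha^2-2\beta)=\frac\alpha\beta-\frac1{\alpha+\sqrt t}=\frac\alpha\beta+O(1/\alpha).
\end{equation}

To use \eqref{eq:Lambda} after $E_j$, we must remove the lower terms of $S_j$.

\begin{lemma}[Removing lower terms]\label{lem:clean}
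  For each $j\geq0$ there is a chain $R_j$ such that
  \[
    R_j\bigl(S_j(z)-y\bigr)=T_j(z)-y+O(1)
  \]
  whenever $z\to\infty$ and $y=o(T_j(z))$.
\end{lemma}

\begin{proof}
  Along with $R_j$, we construct chains $C_i$, $i\geq1$, such that $C_i(t)=t-L_i(t)+O(1)$ as the real number
  $t$ tends to infinity.

  Suppose that $C_1,\ldots,C_j$ are known. Let $R_j=C_j\circ\cdots\circ C_1$, with $R_0$ the identity. When
  $R_j$ is applied to $S_j(z)-y$, the input to each $C_i$ is $T_j(z)(1+o(1))$. So $C_i$ subtracts
  $T_{j-i}(z)+O(1)$, and $R_j$ has the stated property.

  To construct $C_{j+1}$, let $z=\floor t$ and $E_j(z)=z+\varepsilon$. Then $\{E_j(z)^2\}=2z\varepsilon+\varepsilon^2$,
  so
  \[
    -\lg\{E_j(z)^2\}=S_j(z)-\lg z+O(1).
  \]
  Applying $R_j$ gives $T_j(z)-\lg z+O(1)$. By \eqref{eq:Lambda}, applying $\Lambda^j$ next gives
  \[
    z-L_j(\lg z+O(1))=t-L_{j+1}(t)+O(1).
  \]
  This composition is $C_{j+1}$.
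\end{proof}

The next lemma is the key step. It combines a number with something computed from it.

\begin{lemma}[Subtraction and exact division]\label{lem:subtract}
  Let $u,v$ be admissible, with $u$ storing $v$ and $v=o(u)$. Then $u\to u-v$. If $v$ divides $u$, then also
  $u\to u/v$.
\end{lemma}

\begin{proof}
  Take $\varphi$ and $k$ as in \eqref{eq:store}. Since $u\geq n$, the perturbation
  $E_k(u)-u=2^{-S_k(u)+O(1)}$ is at most $1/T_k(n)$. Thus $\varphi(E_k(u))=v+\varepsilon$, where $\varepsilon\neq0$
  and
  \[
    -\lg|\varepsilon|=S_k(u)+O(\lg T_k(n)).
  \]
  From $n\leq v=o(u)$ we get
  \[
    \lg T_k(n)=o(T_k(v)),\qquad S_k(v)\sim T_k(v),\qquad T_k(v)=o(T_k(u)).
  \]
  In particular $|\varepsilon|2^{S_k(v)}\to0$. By \eqref{eq:perturb} at $z=v$, it follows that
  $T_{k+1}(v+\varepsilon)=T_{k+1}(v)+\eta$ with $|\eta|=|\varepsilon|2^{S_k(v)+O(1)}\to0$. As $T_{k+1}(v)$ is an
  integer,
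  \[
    -\lg\bigl\|T_{k+1}(\varphi(E_k(u)))\bigr\|=-\lg|\eta|=S_k(u)-T_k(v)(1+o(1)).
  \]
  Applying $R_k$ gives $T_k(u)-T_k(v)(1+o(1))$. By \eqref{eq:Lambda}, applying $\Lambda^k$ next gives
  $u-v+o(1)$. Rounding proves $u\to u-v$.

  For division, $u^2$ stores $2v$, so $u\to u^2\to u^2-2v$ by the first part. By \eqref{eq:ratio},
  $\round(\Delta(u^2-2v))=u/v$.
\end{proof}

These operations discard $u$, and we now arrange to keep it. An \emph{extension} of an admissible $u$ is an
admissible $u'$ such that $u\to u'$ and $u'$ stores $u$. An extension stores everything that $u$ stores, and
an extension of an extension is an extension.

\begin{lemma}[Polynomials]\label{lem:poly}
  Let $u,f_1,\ldots,f_l$ be admissible, with $u$ storing each $f_i$. If $p$ is a polynomial with integer
  coefficients and $p(f_1,\ldots,f_l)\geq1$, then some extension of $u$ stores $p(f_1,\ldots,f_l)$.
\end{lemma}

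\begin{proof}
  We begin with $f-g$, where $f>g$ are admissible and stored by $u$. Choose $k$ with $a=T_k(u)\geq f+2$, put
  $M=2^a$, and let
  \[
    c_0=\langle M,M\rangle,\qquad
    c_1=\langle M,M-2^f\rangle,\qquad
    c_2=\langle M,M-2^f-2^g\rangle .
  \]
  The second arguments are at least $M/2$, so they are admissible. Since $c_0=(2^M+\frac12)^2-\frac14$, we have
  $u\to c_0$. By Lemma~\ref{lem:decode}, each $c_i$ stores $M$, hence $u$, hence $T_2(f)$ and $T_2(g)$. Now
  \[
    c_1=c_0/T_2(f),\qquad c_2=c_1/T_2(g),
  \]
  so $c_0\to c_1\to c_2$ by Lemma~\ref{lem:subtract}. Thus $c_2$ is an extension of $u$. It stores
  $2^a-2^f-2^g$, and so it stores $f-g$ by Lemma~\ref{lem:decode}(iii).

  Sums and products of stored admissible sequences follow by successive extensions from
  \[
    f+g=A-((A-f)-g),\qquad 2fg=(f+g)^2-(f^2+g^2),
  \]
  where $A=T_k(u)\geq2(f+g)$. All the operands here are admissible. Finally, write $p=(u+p_+)-(u+p_-)$, where
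  $p_+$ and $p_-$ have nonnegative coefficients, and use Lemma~\ref{lem:decode}(i) for the constant terms.
\end{proof}

\begin{lemma}[Remainders]\label{lem:mod}
  Let $x\geq0$ and $y\geq1$ be integer sequences. Suppose that $u$, $x+n$, and $y+n$ are admissible, and that $u$
  stores $n$, $x+n$, and $y+n$. Then $u'=\langle u,(x\bmod y)+n\rangle$ is an extension of $u$ storing
  $(x\bmod y)+n$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:decode}(ii), we need only show that $u\to u'$. Put
  \[
    P=(2^u+1)\,2^{x+n},\qquad Q=(2^u+1)(2^{y+n}-2^n).
  \]
  Since $2^x\equiv2^{x\bmod y}\pmod{2^y-1}$ and $2^{x\bmod y}\leq2^y-1$, we have $P\equiv u'\pmod Q$ and
  $2\leq u'\leq Q$. Thus $P'=P(Q-1)$ satisfies $P'\bmod Q=Q-u'$, and also $P'\geq2Q$. Let
  \[
    \alpha=2^{P'},\qquad\beta=2^Q-1.
  \]
  By Lemmas~\ref{lem:decode}(i) and~\ref{lem:poly}, an extension of $u$ stores $P'$ and $Q$, and a further
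  extension stores $\alpha^2-2\beta$. Hence $u\to\alpha^2-2\beta$. Moreover,
  \[
    \Bigl\{\frac\alpha\beta\Bigr\}=\frac{2^{Q-u'}}\beta\in\Bigl[\frac1\beta,\frac12\Bigr],
  \]
  and the error in \eqref{eq:ratio} is $o(1/\beta)$. Therefore
  \[
    -\lg\{\Delta(\alpha^2-2\beta)\}=u'+o(1),
  \]
  and rounding gives $u'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
  Call a tower-bounded integer sequence $x\geq0$ \emph{good} if every admissible $u$ that stores $n$ has an
  extension storing $x+n$. Constants and $n$ are good. If $x$ and $y$ are good, two successive extensions store
  both $x+n$ and $y+n$. Then $x+y$ and $xy$ are good by Lemma~\ref{lem:poly}, and $x\bmod y$ is good by
  Lemma~\ref{lem:mod} provided $y\geq1$.

  For exponentiation, choose $A=T_k(n)\geq x+2$. Lemmas~\ref{lem:decode}(i) and~\ref{lem:poly} give extensions
  storing the admissible sequence $x+A$, then $2^{x+A}+n$ and $2^A-1+n$. So $2^{x+A}$ and $2^A-1$ are good, and
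  hence so is
  \[
    2^x=2^{x+A}\bmod(2^A-1).
  \]
  A modulus that may vanish is handled by
  \[
    x\bmod y=x\bmod\bigl(y+(x+1)(2^y\bmod2)\bigr),
  \]
  where the modulus on the right is positive. By the basis theorem, every Kalm\'ar elementary function $g$ is
  good. Starting from $u=n$, an extension stores $g(n)+n$, and by Lemma~\ref{lem:poly} a further one stores
  $g(n)+1$. Thus $n\to g(n)$.

  It remains to cover small $n$. Apply the result to $g(z)=f(z-\floor{\sqrt z}^2)$, obtaining a chain that agrees
  with $g$ at all integers $z\geq z_0$, for some integer $z_0\geq1$. Precede it by the chain
  \[
    n\mapsto\bigl(n+z_0+\tfrac12\bigr)^2-z_0-\tfrac14=(n+z_0)^2+n.
  \]
  This value is at least $z_0$ and has integer square root $n+z_0$, so the composition equals $f(n)$ for every
  $n\in\N$.
\end{proof}

\subsection{Tables}\label{app:table}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
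  Let $e_1<e_2<\cdots$ be positive integers with gaps at least $2$, and let $C=\sum_i2^{-e_i}$. If $z\in\N$ and
  $e_i$ is the first term exceeding $z$, then $2^{z-e_i}<\{2^zC\}<2^{z-e_i+1}$. Hence
  \begin{equation}\label{eq:run}
    -\bigl\lfloor\lg\{2^zC\}\bigr\rfloor=e_i-z.
  \end{equation}
  Taking $e_w=w^2+D(w)$ and $z=w^2$ proves \eqref{eq:table}.

  For general $f$, let the $e_i$ be powers of $4$ with $e_{i+1}\geq2\max_{n\leq e_i}(f(n)+1)$. Let $g(n)$ be the
  value of \eqref{eq:run} at $z=2\cdot4^n$. Then $g$ is a chain, and
  \[
    g(n)=e_i-2\cdot4^n\geq e_i/2,\qquad e_i>n.
  \]
  It is injective, because $2^{2n+1}$ is the exact power of $2$ dividing $g(n)$. Since $2\cdot4^{g(n)}>e_i$, a
  second application gives $g(g(n))\geq e_{i+1}/2\geq f(n)+1$. Define $D(g(g(n)))=f(n)+1$, and $D=1$ elsewhere.
  Then $1\leq D(w)\leq w$, so $f=D\circ g\circ g-1$ is a chain by \eqref{eq:table}.
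\end{proof}

\section{Cell Minorant Proof}\label{app:minorant}

\begin{proof}[Proof of Lemma~\ref{lem:minorant}]
  Let $k$ be as in Definition~\ref{def:effective}, and put $t=2r+1+T_k(2r)$. The record $\theta|_t$ gives a
  rational $\theta'$ with
  \[
    |\theta-\theta'|\leq2B\,2^{-t}\leq1/T_k(2r),
  \]
  whose length is tower-bounded in $r$. On input $(2r,\theta')$, the algorithm returns a step measure below
  $P_\theta$ with mass at least $1-1/(2r)$. Let $g$ be its density. The time bound gives an integer $K=T_l(r)$,
  with $l$ fixed, such that $g\leq K$ and $g$ has at most $K$ breakpoints, all in $[-K,K]$.

  Under $\psi^{-1}$, this measure has density
  \[
    G(y)=\frac{g(\psi(y))}{y(1-y)},\qquad0<y<1.
  \]
  Call $y$ \emph{exceptional} if $\psi(y)$ is a breakpoint of $g$ or an integer in $[-K,K]$. There are at most
  $3K+1$ exceptional points. Since $1/(y(1-y))=2+e^{\psi(y)}+e^{-\psi(y)}$, away from them
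  \[
    G\leq4Ke^K,\qquad|G'|\leq16Ke^{2K}.
  \]

  Compute the exceptional points to within $2^{-m}$, and consider the closed dyadic intervals of length $2^{-m}$.
  If an interval is within $2^{-m}$ of a computed point, give it coefficient $c_n=0$. This affects at most four
  intervals per point. On any other interval, $g\circ\psi$ is a known rational constant, and we let $c_n$ be
  $2^{-m}$ times the minimum of $G$. Since $1/2$ is exceptional, this minimum is zero or is attained at an
  endpoint, so it is rational.

  Then $\sum_nc_nQ_n\leq P_\theta$, and cells containing an integer have coefficient zero. The mass lost from $g$
  is at most
  \[
    2^{-m}\bigl(16Ke^{2K}+16(3K+1)Ke^K\bigr).
  \]
  For a sufficiently large fixed $l'$, the choice $m(r)=T_{l'}(r)$ satisfies $m(r)\geq t$ and makes this loss at
  most $1/(2r)$. Every step runs in tower time.
\end{proof}

\end{document}
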